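\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Collaborative Multi-agent Generalized Linear Bandits:\\ The Smoothness of the Link Determines the Gain from Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $N$ agents that play a common action in $\R^d$ for $T$ rounds. Each agent has its own generalized linear reward model, and the objective is the average reward. For linear rewards, collaboration divides the regret by $\sqrt N$. We determine how much of this gain survives for every increasing bi-Lipschitz link. Let $\omega$ be the second modulus of smoothness of the link. When $d\gtrsim\log(NT)$, the minimax regret is, up to logarithmic factors and the trivial cap $T$, at least $d+d\sqrt{T/N}+T\omega(\sqrt{d/T})$ and at most the same expression with its last term multiplied by $\sqrt d$. Some links require this factor. Hence the full speedup holds if and only if the link is twice differentiable up to logarithmic corrections. For the logistic link the minimax regret is $\tilde\Theta(d+d\sqrt{T/N})$. A single kink forces regret $\tilde\Omega(\sqrt{dT})$ for any polynomial number of agents, even with free communication. With linear feedback and an arbitrary bi-Lipschitz utility, our bounds match in all of $d$, $N$ and $T$.
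\end{abstract}

\section{Introduction}

Linear and generalized linear bandits model repeated decisions whose mean reward depends on an unknown parameter through an inner product \cite{aps,filippi}. In the collaborative problem of Moradipari, Ghavamzadeh and Alizadeh \cite{mga}, each of $N$ agents has a different parameter. All agents play the same action, and the network maximizes their average reward. For linear rewards, the regret in \cite{mga} decreases like $N^{-1/2}$ although the parameters are unrelated. That paper names generalized linear rewards as a direction for future work.

The linear result rests on the fact that an average of linear functions is linear. An average of $N$ generalized linear models is instead a neural network with $N$ hidden units and $Nd$ unknowns. Consider the example of \cite{mga}, in which a brand promotes one product through $N$ influencers. If the feedback is a click, each audience has its own logistic model, and the overall click rate is not logistic. A separate confidence set for each agent gives regret $\tO(d\sqrt T)$, which is no better than for one agent. We ask when a large heterogeneous network does better.

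Our answer is in terms of the second modulus of smoothness $\omega_f$ of the link $f$. For every increasing bi-Lipschitz link and $\log(NT)\lesssim d\le\min\{T,\sqrt{NT}\}$, we prove that, up to logarithmic factors,
\begin{equation}\label{eq:main}
d+d\sqrt{T/N}+T\omega_f\big(\sqrt{d/T}\big)\ \lesssim\ \text{minimax regret}\ \lesssim\ d+d\sqrt{T/N}+\sqrt d\,T\omega_f\big(\sqrt{d/T}\big).
\end{equation}
Both bounds hold for each individual link, so they determine its dependence on $N$ and $T$. The third term does not decrease with $N$. It is caused by heterogeneity, and it remains when all data are pooled. For the logistic and probit links we remove it, and the rate is that of the linear model. For other links we show that the factor $\sqrt d$ can be necessary. We also let the network aggregate through a utility that differs from the link. With the linear feedback of \cite{mga}, this gives matching bounds in $d$, $N$ and $T$ for every bi-Lipschitz utility. Finally, we obtain the same dependence on $N$ and $T$ for adversarially changing action sets.

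\subsection{Related work}

\textbf{Generalized Linear Bandits.} A single agent has regret $\tO(d\sqrt T)$ for every link considered here \cite{filippi}. Smoothness has been used to improve the dependence on $d$ for finite action sets \cite{llz} and on the smallest slope of the link \cite{faury}. It does not affect the exponent of $T$ in those results.

\textbf{Multi-agent Stochastic Bandits.} Collaboration with a common parameter is studied in \cite{mkr,whcw,algy}, and in \cite{liwang} for generalized linear rewards. Averages of heterogeneous rewards are studied for finitely many arms \cite{srj,zhu}, for linear rewards \cite{mga,qzc} and for kernel models \cite{svz}. Each of these classes is closed under averaging. For heterogeneous agents with a general nonlinear link, we know of no earlier bound that is polynomial in $d$ and decreases with $N$, and of no lower bound that limits the speedup.

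\textbf{Estimation of Nonsmooth Functionals.} Bias is known to limit the averaging of local estimates \cite{zdw} and to be governed by moduli of smoothness \cite{jh}. Polynomial approximation and indistinguishable priors are used in \cite{lns,cl} to estimate quantities such as an average of absolute means. Our local estimator follows these works. In our problem, however, the objective can be observed almost exactly at any chosen action, so a lower bound must hide the good action from adaptive nonlinear queries. We do this with a hidden non-Gaussian direction, as in \cite{dks}, and a two-sample argument in the spirit of \cite{df}. The lower bound with the factor $\sqrt d$ uses lattice smoothing \cite{mr,cdlp} to reproduce, in a correctly specified model, the hard instances of misspecified linear bandits \cite{dkwy,lsw}.

\textbf{Notation.} We write $\|x\|_V=\sqrt{x^\top Vx}$ and $L=\log(NT)$, and assume $T\ge d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L$ and of the constant $\kappa$ below. The second modulus of smoothness of $\phi:\R\to\R$ is
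\[
\omega_\phi(h)=\sup_{z\in\R,\ |t|\le h}|\phi(z+t)-2\phi(z)+\phi(z-t)|.
\]

\section{Problem Setting}

\textbf{Local and Global Bandit Problems.} The agents know a compact action set $\D\subset\R^d$, a link $f$ and a utility $g$. When the network plays $x_t\in\D$, agent $i$ observes
\[
r_t^i=f(\ip{x_t}{\theta^i})+\xi_t^i,
\]
where $\theta^1,\dots,\theta^N$ are fixed, unknown and unrelated. The welfare and the regret are
\[
F(x)=\frac1N\sum_{i=1}^Ng(\ip{x}{\theta^i}),\qquad R(T)=\sum_{t=1}^T\Big(\max_{x\in\D}F(x)-F(x_t)\Big).
\]
The generalized linear problem is $g=f$. The problem of \cite{mga} is $f(z)=g(z)=z$.

\textbf{Network Structure.} The agents are the labeled nodes of a connected graph. In each round they either play or send messages to their neighbors. A communication round is charged regret $2$, the largest possible gap. Message size is unrestricted. The agents know $N$ and a number $q$ of rounds in which a message from any agent can reach all others. On a fixed graph, $q$ is the diameter. This is $\mathcal O\big(1+\log N/\sqrt{\log(1/|\lambda_2|)}\big)$ in terms of the second eigenvalue of the gossip matrix in \cite{mga,mkr}. If the graph changes but stays connected, $q=N-1$ suffices.

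\begin{assumption}\label{a:noise}
Given the past and $x_t$, the variables $\xi_t^1,\dots,\xi_t^N$ are independent, zero-mean and $1$-sub-Gaussian. The law of $\xi_t^i$ depends only on $i$ and $x_t$.
\end{assumption}
\begin{assumption}\label{a:link}
All difference quotients of $f,g:\R\to\R$ lie in $[1/\kappa,1]$.
\end{assumption}
\begin{assumption}\label{a:range}
For all $i$ and all $x,x'\in\D$, we have $|\ip{x-x'}{\theta^i}|\le2$.
\end{assumption}

The logistic and probit models with $|\ip{x}{\theta^i}|\le1$ are covered by continuing the link affinely outside $[-2,2]$. We write $\Rm(f,g)$ for the minimax expected regret under these assumptions, for the worst action set and with free communication ($q=0$). A lower bound on $\Rm(f,g)$ applies to every network.

\section{Algorithm Description}

Our algorithm, MA-GLE, is a form of phased elimination \cite{ls}. It is stated in Algorithm~\ref{alg}. Episode $s=0,1,\dots$ has an active set $\D_s$ and consists of two phases. Its parameters are
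\[
k=\lceil\log_2T\rceil,\qquad n_s=4^s,\qquad \delta_s=\sqrt{8k/n_s},\qquad h_s=k^2\delta_s.
\]

\textbf{Exploration-exploitation Phase.} The network plays only $2d$ actions, given by the following lemma. It is a version of the volumetric spanners of \cite{hk,bmv}.

\begin{lemma}\label{l:span}
There are $b_1,\dots,b_{2d}\in\D_s$ and a linear map $\alpha$ such that every $x\in\D_s$ satisfies $x=\sum_j\alpha_j(x)b_j$ and $\|\alpha(x)\|_2\le1$.
\end{lemma}

Each $b_j$ is played in $k+1$ blocks of $n_s$ rounds. Agent $i$ estimates $\ip{b_j}{\theta^i}$ from its block averages $\bar y_0,\dots,\bar y_k$ as follows. Let $Y$ be a known closed interval containing all mean rewards, with $Y=\R$ by default. Let $y_0$ be the projection of $\bar y_0$ on $Y$, and let $\tau_l$ be the projection of $\bar y_l-y_0$ on $[-\delta_s,\delta_s]$. Let $P(t)=\sum_{m=0}^ka_mt^m$ be the best uniform approximation of $f^{-1}(y_0+t)$ on $|t|\le h_s$. The estimate is
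\begin{equation}\label{eq:z}
\hat z_{ij}=\sum_{m=0}^ka_m\tau_1\cdots\tau_m.
\end{equation}
Its bias is controlled by
\[
\rho(h)=\sup_{y\in Y}\ \min_{\deg P\le k}\ \max_{|t|\le h}|f^{-1}(y+t)-P(t)|.
\]

\textbf{Communication Phase.} For $q$ rounds, each agent forwards all the estimates that it knows. Every agent then computes
\begin{align}
\hat F_s(x)&=\frac1N\sum_{i=1}^Ng\Big(\sum_{j=1}^{2d}\alpha_j(x)\hat z_{ij}\Big),\label{eq:F}\\
\beta_s&=C\Big(\kappa h_s\sqrt{dk/N}+\kappa^2\omega_g(h_s)+\sqrt d\,\rho(h_s)+\kappa\sqrt d/T\Big),\label{eq:beta}
\end{align}
where $C$ is sufficiently large.

\begin{algorithm}
\caption{Multi-agent Generalized Linear Elimination (MA-GLE)}\label{alg}
Set $\D_0=\D$\;
\For{$s=0,1,\dots$, until $T$ rounds have passed}{
Choose $b_1,\dots,b_{2d}$ as in Lemma~\ref{l:span}, by a rule common to all agents\;
Play each $b_j$ for $(k+1)n_s$ rounds\;
Each agent $i$ computes $\hat z_{i1},\dots,\hat z_{i,2d}$ by \eqref{eq:z}\;
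Communicate for $q$ rounds and compute \eqref{eq:F} and \eqref{eq:beta}\;
Set $\D_{s+1}=\{x\in\D_s:\hat F_s(x)\ge\max_{\D_s}\hat F_s-2\beta_s\}$\;
}
\end{algorithm}

\section{Regret Analysis}

The network has no common parameter, so we give a confidence bound for the welfare function itself. All proofs are in the appendices.

\begin{theorem}\label{t:conf}
Let Assumptions \ref{a:noise}--\ref{a:range} hold. Given the history before episode $s$, with probability at least $1-2T^{-2}$ we have $|\hat F_s(x)-F(x)|\le\beta_s$ for all $x\in\D_s$.
\end{theorem}

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:noise}--\ref{a:range} hold. MA-GLE satisfies
\[
\E R(T)=\tO\Big(q+d+d\sqrt{T/N}+T\omega_g\big(\sqrt{d/T}\big)+\sqrt d\,T\omega_f\big(\sqrt{d/T}\big)\Big).
\]
Suppose also that $|\ip{x}{\theta^i}|\le B$ for all $x$ and $i$, and that $f$ is real analytic near $[-B,B]$. Then, with $Y=f([-B,B])$, the last term can be omitted, and the hidden constant depends on $f$ and $B$.
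\end{theorem}

Averaging over agents removes the fluctuations of the local estimates but keeps their bias. Passing a noisy estimate through $g$ creates the term with $\omega_g$. Inverting $f$ creates the term with $\omega_f$, which is amplified by $\|\alpha(x)\|_1\le\sqrt{2d}$.

MA-GLE needs to repeat actions. A different algorithm, given in Appendix~\ref{app:ctx}, avoids this at the cost of larger powers of $d$.

\begin{theorem}\label{t:ctx}
Suppose that in each round an adaptive adversary shows all agents a compact action set in the unit ball, and that regret is measured against the best action in that set. Let Assumptions \ref{a:noise}--\ref{a:range} hold for each set, and let $\|\theta^i\|_2\le S$ for a known $S\ge1$. There is an algorithm for which, hiding also powers of $\log(2S)$,
\[
\E R(T)=\tO\Big(d(q+1)+d\sqrt{T/N}+T\omega_g\big(d/\sqrt T\big)+\sqrt d\,T\omega_f\big(d/\sqrt T\big)\Big).
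\]
\end{theorem}

\section{Lower Bounds}

Our main result is that the bias term cannot be avoided, for any link and any utility. Below, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{t:lower}
Let $f,g$ satisfy Assumption~\ref{a:link}, and let $C_0L\le d\le T$. Then
\[
\Rm(f,g)\ge\frac c\kappa\Big(\min\big\{T,\ d+d\sqrt{T/N}\big\}+L^{-5/2}\,T\omega_g\big(\sqrt{d/T}\big)\Big).
\]
\end{theorem}

In the proof, the parameters are drawn from a Gaussian law whose density has a ripple in one hidden direction. The ripple correlates with the rough part of $g$, so the action in that direction is the best one. Detecting the ripple requires measuring individual agents precisely in that direction. Each agent has only $T$ observations, which suffice for very few directions. Adding agents helps only logarithmically.

The next theorem shows that the factor $\sqrt d$ in \eqref{eq:main} cannot be removed in general.

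\begin{theorem}\label{t:sqrt}
Let $d\ge C_0L$, $T\ge C_0dL$ and $0<\epsilon\le(32TL)^{-1/2}$. There is a link with $\kappa=2$ and $\sup_h\omega_f(h)\le\epsilon$ such that $\Rm(f,f)\ge c\sqrt{d/L}\;T\epsilon$.
\end{theorem}

\begin{corollary}\label{c:main}
Let $f,g$ satisfy Assumption~\ref{a:link}. In (b) and (c), let $C_0L\le d\le\min\{T,\sqrt{NT}\}$.
\begin{enumerate}
\item[(a)] The bound $\Rm(f,f)\le\mathrm{poly}(d,L)\,(1+\sqrt{T/N})$ holds for all $N$ and $T\ge d$ if and only if $\omega_f(h)\le h^2\,\mathrm{polylog}(1/h)$ as $h\to0$.
\item[(b)] For the logistic and probit links, with $g=f$ and $|\ip{x}{\theta^i}|\le1$, the minimax regret is $\tilde\Theta(d+d\sqrt{T/N})$.
\item[(c)] For $f(z)=z$ and every $g$, we have $\Rm(f,g)=\tilde\Theta\big(d+d\sqrt{T/N}+T\omega_g(\sqrt{d/T})\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}
If $\omega_g(h)\asymp h^a$ with $a\in[1,2]$, the rate in (c) is $d\sqrt{T/N}+d^{a/2}T^{1-a/2}$. The loss-averse utility $g(z)=\min\{z,z/2\}$ has $a=1$ and rate $d\sqrt{T/\min\{N,d\}}$. Its gain from collaboration stops at $d$ agents.
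\end{remark}

\begin{remark}
The leaky ReLU link $f(z)=\max\{z,z/2\}$ and the logistic link have the same single-agent rate. With $g=f$ and $N=T$ agents, the first has regret $\tilde\Omega(\sqrt{dT})$ and the second has regret $\tO(d)$.
\end{remark}

\section{Conclusion}

We determined, for every bi-Lipschitz link and up to logarithmic factors, how the regret of a heterogeneous network depends on its size and on the horizon. The dependence on $d$ is also tight for the standard analytic links and for linear feedback with any bi-Lipschitz utility. For a given rough link, a factor $\sqrt d$ remains open in one term. For example, the regret of a large network with the leaky ReLU link lies between $\sqrt{dT}$ and $d\sqrt T$. We did not treat dimensions below $\log(NT)$, and we did not optimize the network term or the dependence on $\kappa$. Our algorithms send messages of $\tO(Nd)$ numbers and maximize a nonconcave function over the action set. Reducing these two costs is left for future work.

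\appendices

\section{Upper Bound for a Fixed Action Set}

\begin{proof}[Proof of Lemma~\ref{l:span}]
Work in the span of $\D_s$, and choose the $b_j$ to maximize $\det V$, where $V=\sum_jb_jb_j^\top$. Some $j$ has $\|b_j\|_{V^{-1}}^2\le1/2$. Replacing this $b_j$ by $x$ multiplies the determinant by at least $(1-\|b_j\|_{V^{-1}}^2)(1+\|x\|_{V^{-1}}^2)$. Hence $\|x\|_{V^{-1}}\le1$. Take $\alpha_j(x)=b_j^\top V^{-1}x$.
\end{proof}

Parts (a)--(c) of the next lemma are classical \cite{dl}.

\begin{lemma}\label{l:mod}
Let $\phi$ be continuous.
\begin{enumerate}
\item[(a)] $\omega_\phi(\lambda h)\le4\lambda^2\omega_\phi(h)$ for $\lambda\ge1$.
\item[(b)] On an interval of length at most $2h$, $\phi$ is within $\omega_\phi(h)$ of its chord.
\item[(c)] If $\E X=0$ and $\E X^2\le h^2$, then $|\E\phi(z+X)-\phi(z)|\le2\omega_\phi(h)$.
\item[(d)] $\rho(h)\le\kappa\,\omega_f(\kappa h)$.
\end{enumerate}
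\end{lemma}
\begin{proof}
(a) For an integer $m$, a second difference of step $mt$ is a sum of $m^2$ second differences of step $t$.

(b) Take the second difference centered at the point of largest deviation, with step equal to the distance to the nearer endpoint. Its absolute value is at least that deviation.

(c) Let $\bar\phi(z)=\E\phi(z+U+U')$, with $U,U'$ independent and uniform on $[-h/2,h/2]$. Then $|\bar\phi-\phi|\le\omega_\phi(h)/2$ and $|\bar\phi''|\le\omega_\phi(h)/h^2$. Apply Taylor's formula to $\bar\phi$.

(d) The interval $f^{-1}([y-h,y+h])$ has length at most $2\kappa h$. The chord $\ell$ of $f$ on it has slope at least $1/\kappa$. Thus $|\ell^{-1}(f(z))-z|\le\kappa|f(z)-\ell(z)|$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conf}]
We omit the index $s$ from $n,\delta,h$.

\emph{One local estimate.} Let $z=\ip{b_j}{\theta^i}$, $y=f(z)$ and $e_{ij}=\hat z_{ij}-z$. Since $f^{-1}$ is $\kappa$-Lipschitz, the polynomial $P-f^{-1}(y_0)$ is bounded by $2\kappa h$ on $[-h,h]$. Markov's polynomial inequality gives $\|Q'\|_\infty\le k^2\|Q\|_\infty/h$ on this interval when $\deg Q\le k$. The $m$-th coefficient of $P-f^{-1}(y_0)$ is therefore at most $2\kappa h\,\delta^{-m}/m!$ in absolute value. It follows that
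\[
|e_{ij}|\le2e\kappa h+\kappa|\bar y_0-y|.
\]
So the variables $\tilde e_{ij}=e_{ij}-\E e_{ij}$ are $C\kappa h$-sub-Gaussian. They are independent by Assumption~\ref{a:noise}.

Given $y_0$, the $\tau_l$ are independent with a common mean $\bar\tau\in[-h,h]$. Hence $\E[\hat z_{ij}\mid y_0]=P(\bar\tau)$, which is within $\rho(h)+\kappa|y_0+\bar\tau-y|$ of $z$. Moreover,
\[
\E|y_0+\bar\tau-y|\le\E(|\bar y_1-y_0|-\delta)_+\le4\int_{\delta/2}^\infty e^{-nt^2/2}\,dt\le3/T.
\]
Thus $|\E e_{ij}|\le\rho(h)+3\kappa/T$.

\emph{The average.} Define
\[
X_i(x)=g\big(\ip{x}{\theta^i}+\ip{\alpha(x)}{\tilde e_i}\big)-g(\ip{x}{\theta^i}).
\]
Since $\|\alpha(x)\|_1\le\sqrt{2d}$,
\[
|\hat F_s(x)-F(x)|\le\Big|\frac1N\sum_iX_i(x)\Big|+\sqrt{2d}\,\big(\rho(h)+3\kappa/T\big).
\]
For fixed $x$, the $X_i(x)$ are independent. They satisfy $|X_i(x)|\le|\ip{\alpha(x)}{\tilde e_i}|$, and this inner product is $C\kappa h$-sub-Gaussian. Lemma~\ref{l:mod}(a),(c) gives $|\E X_i(x)|\le C\kappa^2\omega_g(h)$.

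The set $\D_s$ has diameter at most $2$ in the norm $\max\{\|\alpha(x)\|_2,\max_i|\ip{x}{\theta^i}|\}$ on its span. It therefore has a $T^{-4}$-net of size $e^{Cdk}$. With probability at least $1-T^{-2}$, the average of the $X_i$ is within $C\kappa h\sqrt{dk/N}$ of its mean at every net point.

Moving to a net point changes $X_i$ by at most $T^{-4}(2+\|\tilde e_i\|_2)$. By Markov's inequality, $N^{-1}\sum_i\|\tilde e_i\|_2\le C\kappa h\sqrt d\,T^2$ with probability at least $1-T^{-2}$. Since $h\le CT$, the resulting error is at most $C\kappa\sqrt d/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
There are at most $k+1$ episodes. If all confidence bounds hold, a best action is never removed, and all actions in $\D_{s+1}$ have gap at most $4\beta_s$. Episode $s+1$ starts only if $dn_s\le T$. Therefore
\[
\E R(T)\le Ck(q+d)+Ck\sum_{s:\,dn_s\le T}dn_s\min\{1,\beta_s\}.
\]
For these $s$, we have $dn_sh_s\sqrt{dk/N}\le Ck^3d\sqrt{T/N}$ and $h_s\ge\sqrt{d/T}$. By Lemma~\ref{l:mod}(a), for $\phi\in\{f,g\}$,
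\[
dn_s\,\omega_\phi(h_s)\le32k^5\,T\omega_\phi\big(\sqrt{d/T}\big).
\]
Together with Lemma~\ref{l:mod}(d), this proves the first claim.

In the analytic case, $f^{-1}$ extends holomorphically to a complex $r$-neighborhood of $Y$, where it is bounded by some $M$. Cauchy's estimates give $\rho(h)\le M2^{-k}\le M/T$ for $h\le r/2$. Episodes with $h_s>r/2$ have $n_s\le32k^5/r^2$ and contribute $\tO(d)$.
\end{proof}

\section{The Lower Bound for Every Link}\label{app:lower}

In Appendices \ref{app:lower} and \ref{app:sqrt}, the noise is standard normal and one learner sees all the data. Write $\Rm=\Rm(f,g)$, $p=d-1$ and $\Lambda=C_1\sqrt L$. We choose the absolute constant $C_1$ large first, and then $C_0$. In particular, $\Lambda^2\le p$ and $T$ is large.

The first lemma uses standard constructions \cite{ls}. Its instances satisfy $|\ip{x}{\theta^i}|\le1$.

\begin{lemma}\label{l:easy}
$\Rm\ge(c/\kappa)\min\{T,\ d+d\sqrt{T/N}\}$.
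\end{lemma}
\begin{proof}
Let $\D$ be the standard basis, and let all $\theta^i$ equal one uniformly random basis vector. With probability at least $1/2$, this vector is not played in the first $\lfloor d/2\rfloor$ rounds. Each such round costs at least $1/\kappa$.

Next let $\D=\{\pm1\}^d$, and let all $\theta^i$ equal one uniform element of $\{\pm\Delta\}^d$, where $\Delta=\min\{1/d,(4NT)^{-1/2}\}$. Flipping one sign changes the law of the history by at most $2NT\Delta^2\le1/2$ in relative entropy. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$. Each wrong sign costs at least $2\Delta/\kappa$.
\end{proof}

For a standard normal $Z$, define
\[
\varepsilon(\sigma)=\sup_{z\in\R,\ \nu\ge\Lambda}\big|\E\big[\cos(\nu Z)\,(g(z+\sigma Z)-g(z))\big]\big|\le\sigma.
\]

\begin{lemma}\label{l:hide}
If $\sigma\le1/\Lambda$ and $T'\le\min\{T,p/\sigma^2\}$ is an integer, then $T'\varepsilon(\sigma)\le C\kappa\Rm$.
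\end{lemma}
\begin{proof}
Fix $z$ and $\nu\ge\Lambda$. Let $\varepsilon$ be the absolute value of the expectation above, and let $b=\pm1/2$ have the sign of that expectation.

\emph{Step 1: the instances.} Let $K=(NT)^{10}$. There is a set $U\subset\{\pm p^{-1/2}\}^p$ of size $K$ such that $|\ip uv|\le1/2$ for distinct $u,v\in U$, and
\begin{equation}\label{eq:U}
\Big|\frac1K\sum_{u\in U}\cos\ip uy-\prod_{j=1}^p\cos(y_j/\sqrt p)\Big|\le(NT)^{-4}\qquad\text{for all }y\in\R^p.
\end{equation}
To see this, sample $K$ independent uniform points. The first property fails with probability at most $K^2e^{-p/8}$. Both terms in \eqref{eq:U} are $2\pi$-periodic and $1$-Lipschitz in each variable $y_j/\sqrt p$. It thus suffices to obtain half the stated error on a grid of $e^{CpL}$ points. By Hoeffding's inequality, each point fails with probability at most $2e^{-(NT)^2/8}$. A union bound applies because $p\le T$.

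Let $\D=\{(1,u):u\in U\}$ and $\theta^i=(z,\sigma w_i)$. Under $P_0$, the $w_i$ are independent standard normal vectors. Under $P_v$, for $v\in U$, they are independent with density
\[
\frac{1+b\cos(\nu\ip vw)}{1+be^{-\nu^2/2}}
\]
relative to the standard normal law. Let $H$ be the history of the first $T'$ rounds, with actions $(1,u_t)$.

The learner's action probabilities do not depend on the parameters. Hence, under $P_0$, the $w_i$ are independent given $H$. Their densities relative to the standard normal law are
\[
\pi_i(w)=\frac{\ell_i(w)}{\E_G\,\ell_i(G)},\qquad \ell_i(w)=\exp\Big(-\frac12\sum_{t\le T'}(r_t^i-\phi_t(w))^2\Big),
\]
where $\phi_t(w)=f(z+\sigma\ip{u_t}w)$ and $G$ is an independent standard normal vector.

\emph{Step 2: each posterior is spread out.} For any $w$, a shift of $G$ and Jensen's inequality give
\[
\log\E_G\,\ell_i(G)\ge\E_G\log\ell_i(w+G)-\|w\|_2^2/2.
\]
Take $w=w_i$ and put $\Delta_t=\phi_t(w_i)-\phi_t(w_i+G)$. Then $\E_G\Delta_t^2\le\sigma^2$, however $u_t$ was chosen. Therefore
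\[
\log\pi_i(w_i)\le\frac{\|w_i\|_2^2}2+\sum_{t\le T'}\xi_t^i\,\E_G\Delta_t+\frac{\sigma^2T'}2.
\]
Given $w_i$, the coefficients $\E_G\Delta_t$ are predictable and bounded by $\sigma$. Thus $\E_0\sqrt{\pi_i(w_i)}\le2^{p/2}e^{3\sigma^2T'/8}\le e^p$, and
\begin{equation}\label{eq:spread}
P_0\big(\pi_i(w_i)>e^{4p}\big)\le e^{-p}.
\end{equation}

\emph{Step 3: most ripples are invisible.} Let $\Pi(y)=\prod_j\cos(\nu y_j/\sqrt p)$. Choose an even integer $m$ between $9e^{12}p/\Lambda^2$ and $10e^{12}p/\Lambda^2$. Let $S_m$ be a sum of $m$ independent signs, so that $\cos^mt=\E e^{\mathrm iS_mt}$. For every real $a$,
\[
\E\cos^m\Big(a+\frac{\nu Z}{\sqrt p}\Big)\le\E e^{-\nu^2S_m^2/(2p)}\le\frac1{\sqrt m}\sum_{j\in\Z}e^{-2\Lambda^2j^2/p}\le\frac{3\sqrt p}{\Lambda\sqrt m}\le e^{-6}.
\]
Also $e^{-p/m}\le(NT)^{-4}$ by the choice of $C_1$. Markov's inequality for $\Pi^m$ now gives, for every $w$,
\begin{equation}\label{eq:small}
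\Pr\big(|\Pi(w-G)|>(NT)^{-4}\big)\le e^{-5p}.
\end{equation}

Let $w_i'$ be a second posterior sample, independent of $w_i$ given $H$. It also satisfies \eqref{eq:spread}. Splitting according to whether $\pi_i(w_i')\le e^{4p}$ and using \eqref{eq:small}, we obtain
\[
\E_0|\Pi(w_i-w_i')|\le(NT)^{-4}+2e^{-p}.
\]
Put $c_i(v)=\E_0[\cos(\nu\ip v{w_i})\mid H]$. Then $c_i(v)^2\le\E_0[\cos(\nu\ip v{w_i-w_i'})\mid H]$, because the right side is the squared modulus of the posterior characteristic function at $\nu v$. By \eqref{eq:U},
\[
\frac1K\sum_{v\in U}\E_0\,c_i(v)^2\le4(NT)^{-4}.
\]
The likelihood ratio of the history is
\[
\frac{dP_v}{dP_0}(H)=\prod_{i=1}^N\frac{1+bc_i(v)}{1+be^{-\nu^2/2}}\ge1-\sum_i|c_i(v)|-Ne^{-\nu^2/2}.
\]
The total variation distance between the laws of $H$, averaged over $v$, is thus at most $2N(NT)^{-2}+Ne^{-\Lambda^2/2}\le0.1$. Under $P_0$, a uniform action is played with probability at most $T/K\le0.1$. Hence there is $v$ such that, with $P_v$-probability at least $0.8$, the action $(1,v)$ is not played in the first $T'$ rounds.

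\emph{Step 4: the hidden action is better.} Write $\tilde g(t)=g(z+\sigma t)-g(z)$. Then
\[
\E_vF(1,u)=g(z)+\frac{\E\tilde g(Z)+b\,\E\big[\cos(\nu\ip vG)\,\tilde g(\ip uG)\big]}{1+be^{-\nu^2/2}}.
\]
For $u=v$, the second term of the numerator equals $\varepsilon/2$. For $u\ne v$, the variance of $\ip vG$ given $\ip uG$ is at least $3/4$. That term then has absolute value at most $\sigma e^{-3\nu^2/8}\le\sigma/\sqrt N$.

The density defining $P_v$ is at most $3$, so $\ip u{w_i}$ has sub-Gaussian tails with absolute constants. By a union bound, with probability at least $0.9$ we have, for all $u$ and $i$,
\[
|\ip u{w_i}|\le\Lambda,\qquad |F(1,u)-\E_vF(1,u)|\le C\sigma\sqrt{L/N}.
\]
On this event Assumption~\ref{a:range} holds, and every action other than $(1,v)$ has gap at least $\varepsilon/3-C\sigma\sqrt{L/N}$. By Step 3, some fixed parameters in this event give
\[
\E R(T)\ge0.7\,T'\big(\varepsilon/3-C\sigma\sqrt{L/N}\big).
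\]
We have $T'\sigma\sqrt L\le d\sqrt T$ and $T'\varepsilon\le T$. Consequently $T'\varepsilon\le C\Rm+C\min\{T,d\sqrt{T/N}\}$, and Lemma~\ref{l:easy} completes the proof.
\end{proof}

It remains to show that every rough function correlates with some ripple. We use a Littlewood--Paley decomposition.

\begin{lemma}\label{l:lp}
Let $\sigma_j=2^{-j}/\Lambda$ and $T_j=\min\{T,\lfloor p/\sigma_j^2\rfloor\}$. Then
\[
T\omega_g\big(\sqrt{d/T}\big)\le C\Lambda^2d+C\Lambda^3\sum_{j=0}^{k-1}T_j\,\varepsilon(\sigma_j).
\]
\end{lemma}
\begin{proof}
Fix a smooth even function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$. Let $M_\lambda$ be the convolution operator that multiplies the frequency $\tau/\lambda$ by $\chi(\tau)$. Put $g_\lambda=M_{\lambda/2}g-M_\lambda g$. Since $g$ is $1$-Lipschitz,
\[
\|g-M_\lambda g\|_\infty\le C\lambda,\qquad\|(M_\lambda g)''\|_\infty\le C/\lambda.
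\]
The frequencies of $g_\lambda$ satisfy $2\le|\tau|\le8$. Bernstein's inequality for band-limited functions gives $\|g_\lambda''\|_\infty\le64\lambda^{-2}\|g_\lambda\|_\infty$.

Consider the convolution operator
\[
Ag(z)=\Lambda\int_1^9\E\big[\cos(u\Lambda Z)\,(g(z+\lambda\Lambda Z)-g(z))\big]\,du.
\]
It satisfies $\|Ag\|_\infty\le8\Lambda\,\varepsilon(\lambda\Lambda)$. It multiplies the frequency $\tau/\lambda$ by
\[
a(\tau)=\frac\Lambda2\int_1^9\Big(e^{-\Lambda^2(\tau-u)^2/2}+e^{-\Lambda^2(\tau+u)^2/2}-2e^{-\Lambda^2u^2/2}\Big)du.
\]
As $\Lambda\to\infty$, this function converges to $\sqrt{\pi/2}$ in the $C^2$ norm on $2\le|\tau|\le8$. For large $C_1$, the function $(\chi(\tau/2)-\chi(\tau))/a(\tau)$, extended by zero outside this set, is therefore smooth with $C^2$ norm at most $C$. Its inverse Fourier transform has $L^1$ norm at most $C$. Convolving $Ag$ with a dilation of that transform gives $g_\lambda$, so
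\[
\|g_\lambda\|_\infty\le C\Lambda\,\varepsilon(\lambda\Lambda).
\]
These operations are valid because the kernels decay rapidly and $g$ grows linearly.

Set $\lambda_j=\sigma_j/\Lambda$ and write $g=M_{\lambda_0}g+\sum_{j<k}g_{\lambda_j}+(g-M_{\lambda_k}g)$. Using $\omega_\phi(h)\le\min\{4\|\phi\|_\infty,h^2\|\phi''\|_\infty\}$ for each part,
\[
T\omega_g\big(\sqrt{d/T}\big)\le\frac{Cd}{\lambda_0}+C\sum_{j<k}\min\Big\{T,\frac d{\lambda_j^2}\Big\}\|g_{\lambda_j}\|_\infty+CT\lambda_k.
\]
Finally, $\lambda_0=\Lambda^{-2}$, $\min\{T,d/\lambda_j^2\}\le4\Lambda^2T_j$ and $T\lambda_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
The three lemmas give $T\omega_g(\sqrt{d/T})\le C\kappa k\Lambda^3\Rm\le C\kappa L^{5/2}\Rm$. Combine this with Lemma~\ref{l:easy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
In (a), sufficiency follows from Theorem~\ref{t:upper} and $\omega_f(\sqrt{d/T})\le4d\,\omega_f(T^{-1/2})$. For necessity, apply Theorem~\ref{t:lower} with $N=T$ and $d=\lceil2C_0\log T\rceil$. This gives $\omega_f(T^{-1/2})\le\mathrm{polylog}(T)/T$, and $\omega_f$ is nondecreasing.

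For (b), use the analytic case of Theorem~\ref{t:upper}, the bound $\omega_g(h)\le Ch^2$, and Lemma~\ref{l:easy}. For (c), use Theorems \ref{t:upper} and \ref{t:lower} with $\omega_f=0$.
\end{proof}

\section{Proof of Theorem~\ref{t:sqrt}}\label{app:sqrt}

Let $\eta=(2TL)^{-1/2}$ and $\delta=2(NT)^{-3}$. We use a standard lattice smoothing estimate \cite{mr,cdlp}.

\begin{lemma}\label{l:lat}
Let $A$ be positive definite with diagonal entries at most $2T$, and let $\psi(w)=\exp(-w^\top Aw/2+\ip yw)$ for some $y\in\R^d$. For every coset $\mathcal L$ of $\eta\Z^d$, the ratio $\eta^d\sum_{w\in\mathcal L}\psi(w)/\int\psi$ lies in $[1-\delta,1+\delta]$.
\end{lemma}
\begin{proof}
Let $\Sigma=\eta^2A/(4\pi^2)$. By Poisson summation, the ratio differs from $1$ by at most $\sum_{z\in\Z^d\setminus\{0\}}e^{-z^\top\Sigma^{-1}z/2}$. Let $G\sim\mathcal N(0,\Sigma)$ and $B=(-1/2,1/2)^d$. Since $B$ is symmetric,
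\[
\Pr(G\in z+B)\ge e^{-z^\top\Sigma^{-1}z/2}\Pr(G\in B).
\]
The translates are disjoint, so the sum is at most $\Pr(G\notin B)/\Pr(G\in B)$. Finally, $\Pr(G\notin B)\le2de^{-\pi^2L/2}\le(NT)^{-3}$.
\end{proof}

\emph{The instances.} Let $\varphi$ be the $1$-periodic function with $\varphi(t)=t$ on $[-1/4,1/4]$ and $\varphi(t)=1/2-t$ on $[1/4,3/4]$. Define
\[
f(z)=\tfrac34z+\epsilon\,\varphi(z/\eta).
\]
Since $\epsilon\le\eta/4$, its slopes lie in $[1/2,1]$. Also $\omega_f\le\epsilon$.

Let $M=4\sqrt{dL}\le d/2$. By Hoeffding's inequality, there is $\D\subset\{\pm1\}^d$ of size $10T$ whose distinct elements satisfy $|\ip xv|\le M$. For $v\in\D$, draw the $w_i$ independently from the coset $\eta\Z^d-\big(\frac\eta{4M}+\frac\epsilon{3M}\big)v$, with probabilities proportional to $e^{-T\|w\|_2^2/2}$. Set
\[
\theta^i=w_i+\frac\epsilon{3M}\,v.
\]
For $x\ne v$, the number $\ip x{\theta^i}/\eta$ is congruent modulo $1$ to $-\ip xv/(4M)\in[-1/4,1/4]$. The periodic part of the link therefore cancels the shift:
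\begin{equation}\label{eq:cancel}
f(\ip x{\theta^i})=\tfrac34\ip x{w_i}+\frac{\epsilon\ip xv}{4M}-\frac{\epsilon\ip xv}{4M}=\tfrac34\ip x{w_i}.
\end{equation}

\emph{The action $v$ is not found.} Let $Q_v$ be the law of the history when the mean reward of agent $i$ is $\frac34\ip x{w_i}$ at every action, including $v$. By \eqref{eq:cancel}, it agrees with the true law until $v$ is played. Define $Q_0$ in the same way, with $w_i\sim\mathcal N(0,I/T)$.

For any history, the prior weight of $w_i$ times its likelihood is proportional to a function $\psi$ as in Lemma~\ref{l:lat}, with $A=TI+\frac9{16}\sum_tx_tx_t^\top$. Applying the lemma to this function and to the prior weight gives
\[
\frac{dQ_v}{dQ_0}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^N\ge0.9.
\]
Some $v$ is played with $Q_0$-probability at most $0.1$. In the instance for this $v$, the learner never plays $v$ with probability at least $0.8$.

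\emph{The gap.} Lemma~\ref{l:lat} also gives $\E e^{\ip y{w_i}}\le\frac{1+\delta}{1-\delta}e^{\|y\|_2^2/(2T)}$. Let $\bar w=N^{-1}\sum_iw_i$. With probability at least $0.9$, for all $x\in\D$ and all $i$,
\[
|\ip x{w_i}|\le C\sqrt{dL/T},\qquad|\ip x{\bar w}|\le C\sqrt{dL/(NT)}.
\]
Assumption~\ref{a:range} then holds, because $T\ge C_0dL$. By \eqref{eq:cancel}, every $x\ne v$ has
\[
F(v)-F(x)\ge\frac{\epsilon d}{4M}-\frac\epsilon4-C\sqrt{\frac{dL}{NT}}\ge\frac{\epsilon d}{8M}-\frac{Cd}{\sqrt{NT}}.
\]
Since $\epsilon d/M\le1$, we obtain $T\epsilon d/M\le C\Rm+C\min\{T,d\sqrt{T/N}\}$. Lemma~\ref{l:easy} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{t:ctx}}\label{app:ctx}

We sort the rounds into levels, as in \cite{auer,hzg}, and correct a preliminary estimate by one linearization step. Let $\lambda=1/(NS^2)$ and $J=1+\lfloor\log_4(T/d)\rfloor$. Let $\gamma=C_2d\log(NTS)$, where $C_2$ is a large absolute constant. In this appendix,
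\[
h_j=4\kappa\sqrt\gamma\,2^{-j},\qquad\beta_j=C\big(h_j/\sqrt N+\omega_g(h_j)+\kappa\sqrt\gamma\,\omega_f(h_j)\big).
\]

\emph{The algorithm.} Level $j$ holds a set of rounds $\Psi_j$, with $V_j=\lambda I+\sum_{t\in\Psi_j}x_tx_t^\top$. Let $\bar V_j$ be the value of $V_j$ at the last communication, initially $\lambda I$. The agents communicate whenever $\det V_j>2\det\bar V_j$ for some $j\le J$. All estimates are updated and shared only at these times. The level $j(x)$ of an action is the least $j\in\{0,\dots,J\}$ with $\|x\|_{\bar V_j^{-1}}>2^{-j}$, or $J+1$ if there is none. Round $t$ joins $\Psi_{j(x_t)}$.

The preliminary estimate $\tilde\theta_j^i$ is the unique root of the strongly monotone map
\[
\theta\mapsto\frac\lambda\kappa\theta+\sum_{t\in\Psi_j}\big(f(\ip{x_t}\theta)-r_t^i\big)x_t.
\]
When a round $t$ joins a level $1\le j\le J$, let $\ell_t^i$ be the chord of $f$ on the interval of radius $h_j$ around $\ip{x_t}{\tilde\theta_{j-1}^i}$. Its slope $a_t^i\in[1/\kappa,1]$ is known before the reward. Define
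\[
\hat\theta_j^i=V_j^{-1}\sum_{t\in\Psi_j}(\ell_t^i)^{-1}(r_t^i)\,x_t,\qquad\hat F_j(x)=\frac1N\sum_ig(\ip x{\hat\theta_j^i}).
\]
If an action of level $0$ or $1$ is available, the network plays it. Otherwise it maximizes $\hat F_{j(x)-1}(x)+\beta_{j(x)-1}$, to within $1/T$.

\emph{Counting.} We have $\log\det(V_j/\lambda)\le\gamma/2$, so there are at most $CJ\gamma$ communication phases. When an action is played, $V_j\preceq2\bar V_j$ for all $j\le J$. Each round in such a level thus increases $\log\det V_j$ by at least $4^{-j-1}$. It follows that $|\Psi_j|\le4^{j+1}\gamma$. This also holds for $j=J+1$, since $T\le4^Jd$.

\emph{Concentration.} We use \cite[Theorem 1]{aps}. If $\zeta_t$ is conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, at all times,
\[
\Big\|\sum_{t\in\Psi_j}\zeta_tx_t\Big\|_{V_j^{-1}}^2\le\sigma^2\big(\log\det(V_j/\lambda)+2\log(1/\delta)\big).
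\]
For $1\le j\le J$, let $S_j^i=\sum_{t\in\Psi_j}x_t\xi_t^i/a_t^i$. Let $c_{ij}(x)\in[0,1]$ be the slope of the chord of $g$ on the interval of radius $h_j$ around $\ip x{\theta^i}$. This function is deterministic and $(S/h_j)$-Lipschitz in $x$. Take a net of the unit ball with radius $h_j/(S\sqrt N)$. The logarithm of its size is at most $Cd\log(NTS)$.

By a union bound, with probability at least $1-1/T$ the following hold at all times, for all agents, levels up to $J$, and net points $x'$:
\[
\Big\|\sum_{t\in\Psi_j}\xi_t^ix_t\Big\|_{V_j^{-1}}\le\sqrt\gamma,\qquad\|S_j^i\|_{V_j^{-1}}\le\kappa\sqrt\gamma,\qquad\Big\|\frac1N\sum_ic_{ij}(x')S_j^i\Big\|_{V_j^{-1}}\le\kappa\sqrt{\frac\gamma N}.
\]

\emph{Accuracy.} The first inequality and strong monotonicity give $\|\tilde\theta_j^i-\theta^i\|_{\bar V_j}\le2\kappa\sqrt\gamma$. The interval defining $\ell_t^i$ therefore contains $\ip{x_t}{\theta^i}$. By Lemma~\ref{l:mod}(b), $(\ell_t^i)^{-1}(r_t^i)$ is within $\kappa\omega_f(h_j)$ of $\ip{x_t}{\theta^i}+\xi_t^i/a_t^i$.

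Suppose $\|x\|_{\bar V_j^{-1}}\le2^{-j}$, where $1\le j\le J$. Put $e_i=x^\top\bar V_j^{-1}S_j^i$, with $S_j^i$ evaluated at the last communication. Then $|e_i|\le h_j$ and
\[
\big|\ip x{\hat\theta_j^i-\theta^i}-e_i\big|\le2^{-j}\Big(\kappa\omega_f(h_j)\sqrt{|\Psi_j|}+N^{-1/2}\Big)\le2\kappa\sqrt\gamma\,\omega_f(h_j)+h_j/\sqrt N.
\]
By Lemma~\ref{l:mod}(b), $g(\ip x{\theta^i}+e_i)-g(\ip x{\theta^i})$ is within $2\omega_g(h_j)$ of $c_{ij}(x)e_i$. The third concentration inequality, at the net point nearest to $x$, gives $|N^{-1}\sum_ic_{ij}(x)e_i|\le2h_j/\sqrt N$. Hence $|\hat F_j(x)-F(x)|\le\beta_j$.

\emph{Regret.} By optimism, a round of level $j\ge2$ costs at most $2\beta_{j-1}+1/T$. Therefore
\[
\E R(T)\le C\gamma(1+Jq)+C\gamma\sum_{j=1}^J4^j\beta_j.
\]
Since $4^J\le4T/d$, we have $\gamma4^jh_j/\sqrt N=\tO(d\sqrt{T/N})$ and $h_j\ge d/\sqrt T$. Lemma~\ref{l:mod}(a) then gives $\gamma4^j\omega_\phi(h_j)=\tO(T\omega_\phi(d/\sqrt T))$ for $\phi\in\{f,g\}$, which proves the theorem.\hfill$\square$

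\end{document}
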